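# Branching Creates Redundancy: A Sparsification Dichotomy for Temporal and Spatial Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks in *Allen's interval algebra* (IA) and the *region connection calculus* (RCC) can have quadratically many non-redundant constraints, and this has been taken as a barrier to branching algorithms. We ask whether the constraints stay non-redundant once branching has begun. We settle this for every *temporal language*: a finite set of relations of any arity, on rationals or tuples of rationals, that are definable from the order. If the language has no arbitrarily large *co-matchings*, then for each fixed $\varepsilon>0$ every $n$-variable instance is equivalent to a disjunction of $2^{\varepsilon n}$ instances, over a fixed temporal language, with $\mathcal O(n)$ constraints each. Otherwise $\Omega(n^2)$ constraints are needed, even with $2^{\mathcal O(n)}$ disjuncts. Both statements are unconditional. The first case contains Betweenness and exactly 1273 of the 8192 relations of IA, which form an NP-hard fragment. In RCC-8, only equality and the two trivial relations can be sparsified. Combined with a theorem from a recent preprint of Tan, our result solves every temporal language of the first kind in $2^{o(n)}$ time.

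## 1 Introduction

*Qualitative reasoning* problems ask whether a description of objects in time or space is consistent. They are constraint satisfaction problems (CSPs) over infinite domains, and they are usually solved by branching on the constraints. With $n$ variables and $m$ constraints this takes $2^{\mathcal O(m)}$ time, so one would like to bring $m$ down to $\mathcal O(n)$. Lagerkvist, Groven, and Eriksson (2026) showed that deleting redundant constraints cannot do this: most basic relations of IA and RCC have *prime* instances, in which no constraint is redundant, of size $\Omega(n^2)$. They took this as evidence against branching and turned to dynamic programming.

However, 3-SAT has prime instances with $\Omega(n^3)$ clauses, and yet the *sparsification lemma* rewrites any 3-CNF as a disjunction of $2^{\varepsilon n}$ formulas with $\mathcal O(n)$ clauses (Impagliazzo, Paturi, & Zane, 2001). A little branching makes almost all clauses redundant. The proof relies on each variable having boundedly many values. We therefore ask: *which qualitative relations have a sparsification lemma?*

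Our first contribution is a complete answer for temporal languages (Theorem 3). The only obstruction is a *co-matching*, that is, tuples $a_i,b_j$ such that $R(a_i,b_j)$ holds exactly when $i\neq j$. The criterion is decidable, and we work it out for IA and RCC-8 (Theorems 11 and 12). Every IA relation whose non-redundancy was studied by Lagerkvist et al. can be sparsified. Disjointness of intervals cannot, and neither can any basic RCC relation other than equality.

Our second contribution is algorithmic. Every sparsifiable temporal language can be solved by branching in $2^{\mathcal O(n)}$ time and polynomial space. After the recently announced refutations of the exponential-time hypothesis, Tan (2026) gave a subexponential algorithm for ordering problems with nearly linearly many local constraints. Given that theorem, we obtain $2^{o(n)}$ time with no restriction on the number of constraints (Theorem 15). To our knowledge, this is the first subexponential bound for an NP-hard fragment of IA, and also for Betweenness, where dynamic programming gives $\mathcal O^*(2^n)$. No other result here depends on these developments.

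The closest earlier sparsification result we know is also in Tan's paper, which adapts work of Tandon on linear extensions. It reduces plain precedence constraints $x\le y$ to $\mathcal O(n\log^2 n)$ constraints using $2^{\mathcal O(n/\log n)}$ branches, and it certifies comparisons by recursing on shrinking sets, as we do in our last step. Our lemma reaches linear size, handles disjunctive relations of any arity, and comes with a converse. Koana, Kumabe, and Nederlof (2026) sparsify a different problem, Hamiltonicity.

Our proof borrows several ideas. Describing a solution by a small fingerprint comes from hypergraph containers (Balogh, Morris, & Samotij, 2015; Saxton & Thomason, 2015). We group constraints as in the spread approximation method (Kupavskii & Zakharov, 2024), and we analyze samples as in Clarkson's linear programming algorithm (see Gärtner & Welzl, 2001). Co-matchings were used algorithmically by Fabiański, Pilipczuk, Siebertz, and Toruńczyk (2019). Excluding them corresponds to bounded *breadth* in lattice and model theory.

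## 2 Preliminaries

The notation $\mathcal O^*$ hides polynomial factors. Hidden constants may depend on the constraint languages.

### 2.1 Constraint Satisfaction Problems

A *language* $\Gamma$ is a finite set of relations over a domain $\mathcal D$. An instance $I$ of $\operatorname{CSP}(\Gamma)$ consists of a set $V$ of $n$ variables and a set of constraints $R(x_1,\dots,x_j)$ with $R\in\Gamma$. We write $\operatorname{Sol}(I)\subseteq\mathcal D^V$ for its set of solutions.

A *cover* of $I$ over a language $\Gamma^*$ is a list $J_1,J_2,\dots$ of $\operatorname{CSP}(\Gamma^*)$ instances on $V$ with
$$\operatorname{Sol}(I)=\bigcup_i\operatorname{Sol}(J_i).$$
In a cover *with auxiliary variables* the members may use further variables, and their solutions are restricted to $V$.

**Definition 1.** A *split* of a relation $R$ divides its argument positions into two nonempty parts, so that we can write $R(a,b)$ for tuples $a,b$. A *co-matching of order $\ell$* consists of a split and tuples $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ with $R(a_i,b_j)\iff i\ne j$. A relation or language is *co-matching-free* if the orders of its co-matchings are bounded.

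### 2.2 Qualitative Reasoning Problems

A language is *temporal* if $\mathcal D\subseteq\mathbb Q^r$ for some $r$, and both $\mathcal D$ and the relations are defined by Boolean combinations of *comparisons* $u<v$ and $u=v$ between coordinates. By quantifier elimination, this is the same as first-order definability in $(\mathbb Q,<)$. The $r$ coordinates of a variable are its *points*. The *order type* of a tuple over $A\subset\mathbb Q$ records all comparisons among its coordinates and the elements of $A$.

The case $r=1$ gives the languages of Bodirsky and Kára (2010). Larger $r$ gives, for example, the cardinal direction calculus and the rectangle algebra. In IA the domain is $\{(x^-,x^+):x^-<x^+\}$. Its basic relations are $\mathsf p,\mathsf m,\mathsf o,\mathsf s,\mathsf d,\mathsf f$ (precedes, meets, overlaps, starts, during, finishes), their converses, and equality $\mathsf e$. The spatial calculus RCC-8 has the basic relations EQ, DC, EC, PO, TPP, NTPP, $\mathrm{TPP}^{-1}$ and $\mathrm{NTPP}^{-1}$. In both calculi a relation is a union of basic relations, written as a set.

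## 3 Redundancy after Branching

**Example 2.** The instance $\{\mathsf p(x_i,y_j): i,j\le n/2\}$ is prime. If we guess an interval $x_{i^*}$ that ends last among the $x_i$, then the constraints $x_i^+\le x_{i^*}^+$ and $\mathsf p(x_{i^*},y_j)$ imply all the others. This gives a cover with $n/2$ members, each with at most $n$ constraints.

The general situation is as follows.

**Theorem 3.** *Let $\Gamma$ be a temporal language.*

1. *If $\Gamma$ is co-matching-free, there are a temporal language $\Gamma^*$ and a constant $C$ with the following property. For every $\varepsilon\in(0,1]$, every $n$-variable instance has a cover over $\Gamma^*$ with at most $2^{\varepsilon n}$ members, each with at most $(2/\varepsilon)^C n$ constraints. Given the instance and $\varepsilon$, the cover can be listed deterministically in $\mathcal O^*(2^{\varepsilon n})$ time and polynomial space.*
2. *Otherwise, for every temporal language $\Gamma^*$ and constant $b$, there are $n$-variable instances for which every cover over $\Gamma^*$ with at most $2^{bn}$ members has a member with $\Omega(n^2)$ constraints.*

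For the first part, we repeatedly halve the number of constraints. We group the constraints around common variables and inspect a small sample of each group. The sample restricts the common variables, and this lets us replace each constraint of the group by one on fewer variables. The price is a dense set of comparisons among the few inspected variables, which we sparsify recursively at the end.

In Sections 3.1–3.3, $\Gamma$ is a co-matching-free temporal language of maximum arity $k$.

### 3.1 Closed Sets and Anchored Constraints

We first show that derived constraints do not grow in complexity. Let $X$ be a set of at most $k$ variables. A *section* is a subset of $\mathcal D^X$ defined by a formula $R(t_1,\dots,t_j)$, where $R\in\Gamma$ and each $t_i$ belongs to $X$ or to $\mathcal D$. A set is *closed* if it is an intersection of sections, possibly infinitely many. Fixing the values of some variables in a closed set gives a closed set.

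**Lemma 4.** *There are constants $h$ and $q$ such that the following hold.*

1. *In any finite list of closed subsets of $\mathcal D^X$, at most $h$ members fail to contain the intersection of the others.*
2. *If a closed set is definable in $(\mathbb Q,<)$ with parameters from a finite set $A$, then it is definable with at most $q$ parameters from $A$.*

*Proof.* (1) For each such member $F_i$, choose $a_i\notin F_i$ that lies in all the other members. Choose a section $S_i\supseteq F_i$ with $a_i\notin S_i$. Then $a_i\in S_j$ exactly when $i\ne j$.

The *shape* of a section records its relation and which variables occupy which positions. There are at most $|\Gamma|(k+1)^k$ shapes. Two or more sections $S_i$ of the same shape give a co-matching, whose split separates the variables from the constants. So each shape occurs boundedly often.

(2) By (1), applied to a minimal sublist with the same intersection, any finite intersection of sections is an intersection of at most $h$ of them.

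Let $F$ be the given set. The parameters $A$ cut $\mathbb Q$ into open *gaps*. Add $kr$ rationals from each gap to $A$, and call a tuple of $\mathcal D^X$ a *grid tuple* if all its coordinates lie in the resulting finite set. For each grid tuple outside $F$, take a section that contains $F$ and misses that tuple. The intersection $F'$ of these sections agrees with $F$ on grid tuples. It is an intersection of at most $h$ sections, so it is definable from a set $A'$ of at most $hkr$ rationals.

Mark the gaps that meet $A'$. Let $B\subseteq A$ consist of $A\cap A'$ and the finite endpoints of the marked gaps, so that $|B|\le q:=2hkr$. Suppose $a,b\in\mathcal D^X$ have the same order type over $B$. Then each marked gap contains the same coordinates of $a$ and of $b$, in the same order. Hence there are grid tuples $a',b'$ that have the order types of $a,b$ over $A$ and agree on all coordinates in marked gaps. They have the same order type over $A'$, so
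$$a\in F\iff a'\in F'\iff b'\in F'\iff b\in F.$$
Thus $F$ is a union of order types over $B$. ∎

Each branch of our algorithm maintains a set of *pinned* variables and a set $P$ of comparisons between their points. To *compare* two such points is to branch on the three outcomes and add the outcome to $P$. The points of a newly pinned variable are compared with each other. We cut a branch if $P$ becomes contradictory or puts a variable outside $\mathcal D$. Both conditions can be checked in polynomial time.

An *anchored constraint* $c$ consists of a *scope* $X$ of at most $k$ variables, a tuple $u$ of at most $q$ pinned points, called *anchors*, and a formula $\varphi$ over $(\mathbb Q,<)$. For an assignment $\sigma$, put
$$c^\sigma=\{a\in\mathcal D^X:\varphi(a,\sigma(u))\}.$$
We require that $P$ fixes the order type of $u$, and that $c^\sigma$ is closed whenever $\sigma$ satisfies $P$. We say that $\sigma$ *satisfies* $c$ if $\sigma(X)\in c^\sigma$. Input constraints are anchored constraints without anchors. If the scope is empty, then $P$ determines whether $c$ is true.

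If the scope of $c$ is a disjoint union $K\cup Y$, write
$$F^\sigma_c=\{a\in\mathcal D^K:(a,\sigma(Y))\in c^\sigma\}.$$
We use two operations.

* **Summary.** Let $c_1,\dots,c_t$ have scopes $K\cup Y_i$, with every $Y_i$ pinned. Compare all pairs among their anchors and the points of the $Y_i$. Their *summary* $f$ has scope $K$ and $f^\sigma=\bigcap_i F^\sigma_{c_i}$.
* **Residual.** Let $f$ have scope $K$ and let $c$ have scope $K\cup Y$. Compare all pairs among their anchors. The *residual* $c/f$ has scope $Y$ and $(c/f)^\sigma=\{b\in\mathcal D^Y: f^\sigma\times\{b\}\subseteq c^\sigma\}$.

Both new sets are intersections of closed sets, and both are definable from points whose order type is now fixed. By Lemma 4(2), $q$ of these points suffice as anchors. One formula works for all $\sigma$ satisfying $P$, because tuples of the same order type differ by an automorphism of $(\mathbb Q,<)$. We can find it in polynomial time by trying all choices of anchors and all order types of at most $kr$ coordinates over the points involved.

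For $\sigma$ satisfying $P$, the definitions give
$$\sigma\text{ satisfies }f\text{ and }c/f\ \Longrightarrow\ \sigma\text{ satisfies }c,\tag{1}$$
$$\sigma\text{ satisfies }c/f\iff f^\sigma\subseteq F_c^\sigma.\tag{2}$$

We cannot afford to sort all pinned points. Instead we use the following form of the classical score-vector bound for acyclic orientations.

**Lemma 5.** *A fixed batch of $M$ comparisons among $N$ points has at most $(1+4M/N)^N$ consistent outcomes.*

*Proof.* View the batch as a graph with degrees $d_u$. For an assignment $\rho$ of rationals to the points, let $s_u=\sum_{v\sim u}\operatorname{sgn}(\rho(u)-\rho(v))$. If $\rho'$ gives the same vector $s$, then, summing over the edges $uv$,
$$\sum_{uv}|\rho(u)-\rho(v)|=\sum_u s_u\rho(u)=\sum_{uv}\operatorname{sgn}(\rho'(u)-\rho'(v))\,(\rho(u)-\rho(v)).$$
So every strict comparison of $\rho$ along an edge holds for $\rho'$, and by symmetry the converse is true. Thus $s$ determines the outcome. There are at most $\prod_u(2d_u+1)\le(1+4M/N)^N$ such vectors. ∎

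### 3.2 Halving the Number of Constraints

Let $\kappa=2k^2+7k+4$. For an integer $w\ge2$, put
$$t=w^2,\qquad L=w^{k+2},\qquad \Delta=w^{2k+6},\qquad\text{so that}\qquad w^\kappa=\Delta^kLw^2.$$
Lists of constraints may contain repetitions.

> **Algorithm 1.** Shrinking scopes.
>
> **Input:** a list of at most $m=\lambda n$ anchored constraints with nonempty scopes, and an integer $w\ge 2$ with $w^\kappa\le\lambda$.
>
> 1. While more than $m/w^2$ constraints are ungrouped, form a *group* $G$ as follows.
>    * Take at least $\lambda/(kw^2)$ ungrouped constraints whose scopes have equal size and share a variable $x$. Set $K=\{x\}$.
>    * While some variable outside $K$ lies in more than $|G|/\Delta$ scopes of $G$, add it to $K$ and keep only those constraints in $G$.
>    * The *petal* of a member of $G$ is its scope minus $K$.
> 2. Guess a set $S$ of at most $2n/w$ variables and pin them.
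> 3. Guess a *seed* $\xi\in[0,1)^L$. Number the members of each group $G$ from $0$. The $i$-th *draw* from $G$ is member number $\lfloor\xi_i|G|\rfloor$.
> 4. Guess a set of at most $n/w$ groups to skip. Also skip each group in which fewer than $t$ draws have their petal inside $S$.
> 5. In each remaining group, form the summary $f$ of the first $t$ draws whose petal is inside $S$.
> 6. In each remaining group, form the residual $c/f$ of every member $c$.

The initial choice in step 1 exists by the pigeonhole principle. The set $K$ grows at most $k-1$ times, so every group has
$$|G|\ge\frac{\lambda}{kw^2\Delta^{k-1}}\ge\frac{\lambda}{\Delta^k}.\tag{3}$$
Hence there are at most $n\Delta^k\le m/(Lw^2)$ groups.

A solution need not satisfy every residual. The next lemma therefore tolerates a few violated constraints in its input.

**Lemma 6.** *Let $w$ be larger than a suitable constant. Suppose $\sigma$ satisfies $P$ and violates at most $m/w^\kappa$ input constraints. Then on some branch of Algorithm 1:*

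* *$\sigma$ satisfies the extended set $P$ and all summaries;*
* *at most $m/w$ input constraints receive no residual, or a residual violated by $\sigma$.*

*Proof.* Answer all comparisons according to $\sigma$. Put each variable into $S$ independently with probability $1/w$, and choose $\xi$ uniformly and independently of $S$. Within one group, the draws are then independent and uniform. We need no independence between groups.

Call a group *spoiled* if $\sigma$ violates one of its draws, and guess the spoiled groups in step 4. Then $\sigma$ satisfies every summary. If $\sigma$ violates $v_G$ members of $G$, then $G$ is spoiled with probability at most $Lv_G/|G|$. By (3), the expected number of spoiled groups is at most
$$\frac{L\Delta^k}{\lambda}\cdot\frac{m}{w^\kappa}=\frac n{w^2}.$$
Their expected total size is at most $Lm/w^\kappa\le m/w^2$.

Call a group *regular* if the petals of its $L$ draws are pairwise disjoint and at least $t$ of them lie inside $S$. Two given draws have intersecting petals with probability at most $k/\Delta$. So disjointness fails with probability at most $kL^2/\Delta=k/w^2$.

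Now condition on any draws with disjoint petals. The events that the petals lie inside $S$ are independent. Since all petals of the group have the same size, these events have a common probability, which is at least $w^{1-k}$ and does not depend on the draws. The expected number of them that occur is at least $w^3\ge2t$. By Chebyshev's inequality, fewer than $t$ occur with probability at most $4/w^3$. Thus the irregular groups have expected total size $\mathcal O(m/w^2)$.

It remains to count violated residuals in regular groups. Fix a group $G$ with draws $c_1,\dots,c_L$. For a set $T$ of $t$ indices, let
$$Z_T=\Big|\Big\{c\in G:\ \bigcap_{i\in T}F^\sigma_{c_i}\not\subseteq F^\sigma_c\Big\}\Big|.$$
Add one further independent uniform member of $G$ to the draws indexed by $T$. The resulting $t+1$ members are exchangeable. By Lemma 4(1), at most $h$ of their sets fail to contain the intersection of the others. Hence $\mathbb E Z_T\le h|G|/(t+1)$.

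Given draws with disjoint petals, let $\pi_T$ be the probability that $T$ indexes the first $t$ petals inside $S$. It does not depend on the draws. By (2), the expected number of violated residuals of $G$, counted only when $G$ is regular, is at most
$$\sum_T\pi_T\,\mathbb EZ_T\le h|G|/w^2.$$

Adding the ungrouped constraints, we find that the expected number of constraints without a satisfied residual is $\mathcal O(m/w^2)$. By Markov's inequality, this number exceeds $m/w$ with probability $\mathcal O(1/w)$. Likewise, more than $n/w$ groups are spoiled with probability at most $1/w$, and $|S|>2n/w$ with probability at most $1/2$. For large $w$, some choice of $S$ and $\xi$ avoids all three events. ∎

A *round at density $\lambda$* starts from a list $\mathcal C$ of at most $m=\lambda n$ anchored constraints with nonempty scopes. Put $\beta=\kappa^{-k}$ and $w=\lfloor\lambda^\beta\rfloor$. Run Algorithm 1 $k$ times, always with the same $m$, using the parameter $w_i=w^{\kappa^{k-i}}$ in run $i$. The first run receives $\mathcal C$. Each later run receives the residuals with nonempty scope from the previous run.

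Each $c\in\mathcal C$ thus starts a chain of residuals with strictly shrinking scopes. Call $c$ *discharged* if its chain ends in a true constraint with empty scope. The new list $\mathcal C'$ consists of the undischarged members of $\mathcal C$ and all summaries formed in the round. We cut the branch if $|\mathcal C'|>m/2$.

**Lemma 7.** *On every branch, $\mathcal C'$ and the extended set $P$ imply $\mathcal C$. If $\lambda$ is larger than a suitable constant, then every assignment satisfying $\mathcal C$ and the old $P$ satisfies $\mathcal C'$ and the extended $P$ on some uncut branch.*

*Proof.* The first claim follows by applying (1) backwards along each chain.

For the second, apply Lemma 6 to each run in turn. In the first run no constraint is violated, and $w_1^\kappa\le\lambda$. In run $i>1$, at most $m/w_{i-1}=m/w_i^\kappa$ constraints are violated. After $k$ runs no residual has a nonempty scope. So every undischarged chain ends with a missing or a violated residual, and there are at most $km/w$ such chains. There are also at most $km/w$ summaries. Hence $|\mathcal C'|\le2km/w\le m/2$ once $w\ge4k$. ∎

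### 3.3 The Sparsification Lemma

**Lemma 8.** *For every $\varepsilon\in(0,1]$, an $n$-variable instance of $\operatorname{CSP}(\Gamma)$ is equivalent to a disjunction of at most $2^{\varepsilon n}$ formulas $\mathcal C\wedge P$. Here $\mathcal C$ has at most $(2/\varepsilon)^{\mathcal O(1)}n$ anchored constraints, and $P$ is a set of comparisons among at most $n/2$ points. The formulas can be listed in $\mathcal O^*(2^{\varepsilon n})$ time and polynomial space.*

*Proof.* Start with $P=\emptyset$ and the least power of two $\lambda\ge1$ for which there are at most $\lambda n$ constraints. Then $\lambda=\mathcal O(n^{k-1})$. While $\lambda$ exceeds a threshold $\lambda_0$, perform a round and halve $\lambda$. For large enough $\lambda_0$, Lemma 7 gives the equivalence.

We count the choices in one run of Algorithm 1 at density $\lambda$.

* *Sets.* The set $S$ and the skipped groups are subsets of size $\mathcal O(n\lambda^{-\beta})$ of sets of size at most $\lambda n$. This gives $2^{\mathcal O(n\lambda^{-\beta}\log\lambda)}$ choices.
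* *Seeds.* The fractions $j/|G|$, over all groups, cut $[0,1)$ into at most $m$ intervals on which the draws are constant. So it suffices to try $m^L$ seeds. We have $L\lambda^\beta\le\lambda^{(k+3)/\kappa}=\mathcal O(\sqrt n)$, and hence $L\log m=\mathcal O(n\lambda^{-\beta})$.
* *Comparisons.* Steps 2, 5 and 6 each make one batch of $\mathcal O(m)$ comparisons. In step 5 this holds because each of the at most $m/(Lw^2)$ groups needs $\mathcal O(w^4)$. Summing a geometric series over this and the earlier rounds shows that only $\mathcal O(n\lambda^{-\beta})$ points are pinned. The bound of Lemma 5 increases with $N$, so there are $2^{\mathcal O(n\lambda^{-\beta}\log\lambda)}$ outcomes.

Sum these exponents over the powers of two $\lambda>\lambda_0$. In total there are $2^{\mathcal O(n\lambda_0^{-\beta/2})}$ branches, each with $\mathcal O(n\lambda_0^{-\beta})$ pinned points. Taking $\lambda_0$ to be a sufficiently large constant power of $2/\varepsilon$ gives the stated bounds. Each branch takes polynomial time, and we explore the branches depth first. ∎

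*Proof of Theorem 3(1).* Apply Lemma 8 with $\varepsilon/2$. Each resulting $P$ is an instance of $\operatorname{CSP}(\{<,=\})$ over $\mathbb Q$ with at most $n/2$ variables. This language has no co-matching of order three. We may therefore apply Lemma 8 to $P$, which leaves comparisons among at most $n/4$ points, and continue until no points remain.

Along each branch the numbers of variables sum to at most $2n$. We obtain at most $2^{\varepsilon n}$ branches, each with $(2/\varepsilon)^{\mathcal O(1)}n$ anchored constraints. Every anchored constraint is a temporal relation on boundedly many variables of $V$. There are finitely many such relations, and they form $\Gamma^*$. ∎

### 3.4 Lower Bounds

Call a co-matching in a temporal relation *homogeneous* if it has order at least three and the order type of $(a_i,b_i,a_j,b_j)$ is the same for all $i<j$. By Ramsey's theorem, a temporal relation with arbitrarily large co-matchings has arbitrarily large homogeneous ones.

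In both proofs below, $R$ has arity $k$ and $\ell=\lfloor n/k\rfloor$. We take disjoint tuples of variables $x_1,\dots,x_\ell,y_1,\dots,y_\ell$ that fit the split, and give any leftover variables a fixed value. For $E\subseteq[\ell]^2$, let
$$I_E=\{R(x_u,y_v):(u,v)\in E\}.$$
We identify a permutation $\pi$ with the set of pairs $(u,\pi(u))$. By the AM–GM inequality, a set $W\subseteq[\ell]^2$ contains at most $(|W|/\ell)^\ell$ permutations.

*Proof of Theorem 3(2).* Take $E=[\ell]^2$ and a homogeneous co-matching of order $2\ell$. Each permutation $\pi$ gives a solution
$$x_u\mapsto a_{2\pi(u)-1},\qquad y_v\mapsto b_{2v}.$$
Moving a single $x_u$ to $a_{2\pi(u)}$ destroys this solution, but it changes only comparisons between $x_u$ and $y_{\pi(u)}$. A member of the cover that contains this solution must therefore, for each $u$, have a constraint that meets both $x_u$ and $y_{\pi(u)}$. A member with at most $s$ constraints joins only $\mathcal O(s)$ pairs $(u,v)$ in this way. Thus
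$$2^{bn}\,(\mathcal O(s)/\ell)^\ell\ge\ell!\ge(\ell/e)^\ell,$$
and $s=\Omega(n^2)$. ∎

Auxiliary variables save at most a logarithmic factor in this bound. The argument works over any domain.

**Theorem 9.** *Let $R$ be any relation with co-matchings of every order, let $\Gamma^*$ be any finite language, and let $b$ be a constant. Suppose every $n$-variable instance of $\operatorname{CSP}(\{R\})$ has a cover over $\Gamma^*$, with auxiliary variables, whose at most $2^{bn}$ members have at most $s$ constraints each. Then $s=\Omega(n^2/\log n)$. If $\Gamma^*$ is binary and the members have $\mathcal O(n)$ variables, then $s=\Omega(n^2)$.*

*Proof.* Up to renaming auxiliary variables and deleting unused ones, there are at most $2^B$ possible members. Here $B=\mathcal O(s\log(n+s))$ in general, and $B=\mathcal O(s\log(2+n^2/s))$ in the binary case. It suffices to show that $B=\Omega(n^2)$.

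Let $\sigma_\pi$ map $x_u$ to $a_{\pi(u)}$ and $y_v$ to $b_v$. It solves $I_E$ exactly when $\pi\cap E=\emptyset$. For a possible member $J$, let $W_J$ be the union of all $\pi$ with $\sigma_\pi\in\operatorname{Sol}(J)$. If $J$ occurs in a cover of $I_E$, then $W_J\cap E=\emptyset$.

Choose $E$ uniformly at random. The probability that some $W_J$ of size greater than $B+\ell+2$ avoids $E$ is at most $2^{-\ell-2}$. The fraction of permutations avoiding $E$ has expectation $2^{-\ell}$, so it is at least $2^{-\ell-1}$ with probability at least $2^{-\ell-1}$. Hence some $E$ is avoided by this fraction of the permutations but by no such large $W_J$. A cover of $I_E$ then gives
$$2^{bn}\Big(\frac{B+\ell+2}{\ell}\Big)^{\ell}\ge2^{-\ell-1}\,\ell!,$$
so $B=\Omega(n^2)$. ∎

## 4 Classifying Temporal and Spatial Relations

Some cases of Theorem 3 are immediate. Consider the NP-complete problem Betweenness (Opatrny, 1979), whose relation is $x<y<z\vee z<y<x$. Every split isolates one argument. Once the other two are fixed, the allowed values of that argument form an interval. An interval cannot omit only the middle one of three points, so there is no co-matching of order three.

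For the general case we give a finite test. Given tuples $a,b$, divide their distinct coordinate values into *blocks* of consecutive values. Label each block $+$, $-$ or $0$, where $0$ is allowed only for a block with a single value. The corresponding *shift* of $(a,b)$ is the following order type:

* in each $+$ block, all coordinates of $a$ come before all coordinates of $b$;
* in each $-$ block, they all come after those of $b$;
* all other comparisons are unchanged.

Exchanging $+$ and $-$ gives the *opposite* shift.

**Lemma 10.** *A temporal relation $R$ has co-matchings of every order if and only if, for some split, some $(a,b)\notin R$ has two opposite shifts that both satisfy $R$. In particular, it is decidable which case of Theorem 3 applies.*

*Proof.* Suppose such shifts exist. Make each block have diameter less than 1, and place the blocks far apart. Obtain $(a_i,b_i)$ by translating the $+$ blocks by $i$ and the $-$ blocks by $-i$. For $i\ne j$, the pair $(a_i,b_j)$ realizes one of the two shifts. This gives co-matchings of any order.

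Conversely, take a homogeneous co-matching. Write $u_i$ for coordinate $u$ of $(a_i,b_i)$, and identify coordinates that are equal. Each coordinate is constant or strictly monotone in $i$. Call two coordinates with $u_i<v_i$ *linked* if $v_i\le u_j$ for some $i\ne j$.

Suppose this happens with $i<j$; the other case is symmetric. Then $u_i<v_i\le u_j<v_j$ for all $i<j$, so both coordinates increase. Moreover $v_1\le u_2<u_3$, so homogeneity gives $v_i<u_j$ for all $i<j$. Any coordinate between $u$ and $v$ is linked to both. If $v$ is linked to a larger coordinate $z$, then $z_1<v_2<u_3$, so $u$ is linked to $z$.

Linking therefore divides the coordinates into consecutive blocks, whose order does not depend on the indices. Label the increasing, decreasing and constant blocks $+$, $-$ and $0$. Then $(a_1,b_2)$ and $(a_2,b_1)$ realize opposite shifts of $(a_1,b_1)$. ∎

| If $R$ contains | then $R$ contains |
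|---|---|
| $\mathsf p,\mathsf p^{-1}$ | all basic relations |
| $\mathsf p,\mathsf d$ | $\mathsf m,\mathsf o,\mathsf s$ |
| $\mathsf p,\mathsf d^{-1}$ | $\mathsf m,\mathsf o,\mathsf f^{-1}$ |
| $\mathsf p,\mathsf o$ | $\mathsf m$ |
| $\mathsf o,\mathsf d$ | $\mathsf s$ |
| $\mathsf o,\mathsf d^{-1}$ | $\mathsf f^{-1}$ |
| $\mathsf s,\mathsf s^{-1}$, or $\mathsf f,\mathsf f^{-1}$ | $\mathsf e$ |
| $\mathsf o,\mathsf o^{-1}$, or $\mathsf d,\mathsf d^{-1}$ | $\mathsf o,\mathsf s,\mathsf d,\mathsf f$, their converses, and $\mathsf e$ |

*Table 1: The rules defining the fragment $\mathfrak S$. Each rule also applies with all relations replaced by their converses.*

**Theorem 11.** *Let $\mathfrak S$ be the set of IA relations that obey Table 1.*

1. *$\mathfrak S$ is exactly the set of co-matching-free IA relations. It has 1273 members, and $\operatorname{CSP}(\mathfrak S)$ is NP-hard.*
2. *For fixed $\varepsilon>0$, every instance of $\operatorname{CSP}(\mathfrak S)$ has a cover with auxiliary variables by at most $2^{\varepsilon n}$ IA networks, each with $\mathcal O(n)$ variables and constraints.*
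3. *For each IA relation $R\notin\mathfrak S$, covers of $\operatorname{CSP}(\{R\})$ instances by $2^{\mathcal O(n)}$ IA networks on $\mathcal O(n)$ variables need $\Omega(n^2)$ constraints in the worst case.*

*Proof.* *The rules.* Apply Lemma 10 to intervals $x,y$. A block matters only if its label is nonzero and it contains endpoints of both intervals. Call such a block *active*. The possibilities are as follows.

* One active block has all four endpoints. This gives row 1.
* One active block has three endpoints. The fourth is strictly first or last. If it is $y^+$ or $x^-$, we get row 2 or row 3. The other two cases give the converses.
* The only active block is $\{x^+,y^-\}$ or $\{y^+,x^-\}$. This gives row 4 and its converse.
* The only active block is $\{x^-,y^-\}$. Depending on the order of the right endpoints, this gives row 5, its converse, or the rule for $\mathsf f,\mathsf f^{-1}$. Similarly, $\{x^+,y^+\}$ gives row 6, its converse, or the rule for $\mathsf s,\mathsf s^{-1}$.
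* Both $\{x^-,y^-\}$ and $\{x^+,y^+\}$ are active. Equal and unequal labels give the two rules of row 8.

*The count.* Let $Q=R\cap\{\mathsf o,\mathsf d,\mathsf o^{-1},\mathsf d^{-1}\}$. By row 8, $Q$ is empty, a singleton, one of the four non-converse pairs, or the whole set. Given $Q$, the remaining rules act separately on two sets of basic relations, with the following numbers of choices.

| $Q$ | Number of such $Q$ | Choices in $\{\mathsf s,\mathsf s^{-1},\mathsf f,\mathsf f^{-1},\mathsf e\}$ | Choices in $\{\mathsf p,\mathsf m,\mathsf p^{-1},\mathsf m^{-1}\}$ |
|---|---|---|---|
| empty | 1 | 25 | 12 |
| $\{\mathsf o\}$ or $\{\mathsf o^{-1}\}$ | 2 | 25 | 10 |
| $\{\mathsf d\}$ or $\{\mathsf d^{-1}\}$ | 2 | 25 | 4 |
| a pair | 4 | 11 | 6 |
| all four | 1 | 1 | 9 |

The total is $300+500+200+264+9=1273$.

*Hardness.* The relation $\{\mathsf s,\mathsf s^{-1},\mathsf f,\mathsf f^{-1},\mathsf e\}\in\mathfrak S$, applied to intervals $[u,z]$ and $[v,z']$, says that $u=v\vee z=z'$. The equalities between endpoints of two intervals, and the relation $x^-<y^-$, also belong to $\mathfrak S$.

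Given a 3-CNF, introduce points $g_0<g_1$, points $\mathit{false}<\mathit{true}$, and a point for each Boolean variable. Represent each point as the left endpoint of its own interval. For a clause $z_1=\alpha_1\vee z_2=\alpha_2\vee z_3=\alpha_3$, where $\alpha_i\in\{\mathit{false},\mathit{true}\}$, add fresh points $u,v$ and require
$$(g_0=u\vee z_1=\alpha_1),\qquad(u=v\vee z_2=\alpha_2),\qquad(v=g_1\vee z_3=\alpha_3).$$
The three left equalities cannot all hold, so some literal is true. Conversely, any two of them can hold with $u,v\in\{g_0,g_1\}$. So a satisfying assignment gives a solution with $g_1<\mathit{false}$.

*The covers.* Part 3 follows from Theorem 9. For part 2, apply Theorem 3 and write each resulting constraint in conjunctive normal form. Consider a clause $\theta_1\vee\dots\vee\theta_j$, where $\theta_i$ is a literal on points $u_i,v_i$. Introduce intervals $[u_i,z_{i-1}]$ and $[v_i,z_i]$ with fresh points $z_0,\dots,z_j$. Require $z_0<z_j$, and require $\theta_i\vee z_{i-1}=z_i$ for each $i$. These conditions, and the identifications of endpoints, are IA constraints. Since the $z_i$ can be placed far to the right, they are satisfiable exactly when the clause holds. ∎

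In particular, $\mathfrak S$ contains all basic relations and the macro-relations $\cap$, $\alpha$ and $\subset$ considered by Lagerkvist et al. (2026). Among the unions of relations in their fragment $\mathfrak A_3=\{\mathsf p,\cap,\mathsf p^{-1}\}$, only $\{\mathsf p,\mathsf p^{-1}\}$ is missing. The spatial case is quite different.

**Theorem 12.** *Every RCC-8 relation other than $\emptyset$, $\mathrm{EQ}$ and the universal relation has co-matchings of every order. Hence the lower bounds of Theorem 9 apply to it.*

*Proof.* A complete network of basic RCC-8 relations is satisfiable if all its three-variable subnetworks are (Renz & Nebel, 1999). Fix a basic relation $B\ne\mathrm{EQ}$. Label all pairs of distinct $a_i$, and all pairs of distinct $b_j$, by PO. Label each pair $(a_i,b_j)$ arbitrarily by $B$ or PO. Up to converses, every triangle either has two PO edges, or consists of two overlapping regions that are both in relation $B$ to a third. All these triangles can be drawn with disks, so the network is satisfiable.

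If $\mathrm{PO}\notin R$, choose $B\in R\setminus\{\mathrm{EQ}\}$ and use it exactly for $i\ne j$. If $\mathrm{PO}\in R$, choose $B\notin R$ and use it exactly for $i=j$. When that $B$ is EQ, take pairwise overlapping regions $a_i=b_i$ instead. ∎

The three exceptions need at most $n$ constraints without any branching. The theorem also settles RCC-5, since its relations are RCC-8 relations.

## 5 Single Exponential and Subexponential Time

**Corollary 13.** *Let $\Gamma$ be a co-matching-free temporal language. Let $\Theta$ be a language over the same domain, possibly empty, whose CSP is solvable in polynomial time even with added comparisons between points. Then $\operatorname{CSP}(\Gamma\cup\Theta)$ is solvable in $2^{\mathcal O(n)}$ time and polynomial space.*

*Proof.* Apply Theorem 3 with $\varepsilon=1$ to the $\Gamma$-constraints. In each member, branch on a satisfying order type for each of its $\mathcal O(n)$ constraints. Solve the resulting comparisons together with the $\Theta$-constraints. ∎

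For example, one may add all of $\mathfrak S$ to the maximal tractable class ORD-Horn (Nebel & Bürckert, 1995).

To go below single exponential time, we use the following special case of Theorem 2 of Tan (2026). That preprint in turn relies on the tensor contraction theorem in OpenAI's 2026 manuscript refuting the exponential-time hypothesis.

**Theorem 14 (Tan).** *Suppose we are given $N$ elements, a word of length $N$ over a fixed alphabet, and $N(\log N)^{\mathcal O(1)}$ constraints. Each constraint involves boundedly many elements and depends only on their relative order and the letters at their positions. Whether some bijection from elements to positions satisfies all constraints can be decided deterministically in $2^{\mathcal O(N(\log\log N)^4/\sqrt{\log N})}$ time and polynomial space.*

This theorem concerns strict orders, whereas temporal solutions may have ties. We use the word to encode them.

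**Theorem 15.** *Given Theorem 14, $\operatorname{CSP}(\Gamma)$ is solvable deterministically in*
$$2^{\mathcal O(n(\log\log n)^5/\sqrt{\log n})}$$
*time and polynomial space for every co-matching-free temporal language $\Gamma$. This includes $\operatorname{CSP}(\mathfrak S)$ and Betweenness.*

*Proof.* Theorem 3 with $\varepsilon=1/\log n$ leaves $2^{n/\log n}$ instances, each with $n(\log n)^{\mathcal O(1)}$ constraints on $M=rn$ points. A solution to one of them orders the points into classes of equal points.

We first guess capacities for the classes. Define sequences $U_0=()$ and $U_j=(U_{\lfloor j/2\rfloor},j,U_{\lfloor j/2\rfloor})$, as in the standard construction of universal trees. The entries of $U_j$ sum to $\mathcal O(j\log(j+1))$. Every sequence of positive integers with sum at most $j$ is dominated termwise by a subsequence of $U_j$. To see this, match a weighted median term to the middle entry and recurse on both sides.

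Let $T=\lceil\log^2M\rceil$. Scan the classes in order, and call a class *special* if it brings the total size since the last special class above $T$. There are $\ell\le M/T$ special classes, of sizes $a_1,\dots,a_\ell$, say. All classes then fit, in order, into distinct bins with capacities
$$(b_1,b_2,\dots)=(U_T,a_1,U_T,a_2,\dots,a_\ell,U_T).$$
We try all $2^{\mathcal O(n/\log n)}$ sequences $(a_i)$ of length at most $M/T$ and sum at most $M$. The total capacity is $\mathcal O(n\log\log n)$. Add dummy points until the number of points equals the total capacity.

For each point $u$, create elements $u_0$ and $u_1$. Require that they receive the letters $0$ and $1$, respectively, and that $u_0$ precedes $u_1$. Use the word
$$0^{b_1}1^{b_1}\,0^{b_2}1^{b_2}\cdots.$$
The $b_1$ elements with letter $1$ in the first bin have their partners before them, and these partners fill the rest of that bin. By induction, $u_0$ and $u_1$ always share a bin. So the bin of $u$ is earlier than the bin of $v$ exactly when $u_1$ precedes $v_0$.

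Take the index of its bin as the value of a point. Every temporal constraint, including membership in $\mathcal D$, becomes a constraint of the kind allowed in Theorem 14. The instance is satisfiable exactly when some guess admits a valid bijection. Apply Theorem 14 with $N=\mathcal O(n\log\log n)$. ∎

## 6 Concluding Remarks

Non-redundancy counts the constraints that an instance needs as it stands. For temporal languages, co-matchings decide whether a linear number suffices after branching. Our lower bounds concern covers, which preserve all solutions, and they are not lower bounds on running time. Indeed, the unions of $\mathfrak A_3$ relations have no sparsification lemma, although Lagerkvist et al. (2026) solve them in $\mathcal O^*(4^n)$ time.

We leave two questions open. First, our exponent $C$ is large. What is the correct dependence on $\varepsilon$ for $\mathfrak S$? Second, does the dichotomy extend to relations defined by linear or polynomial inequalities? Our final recursion uses the fact that every order type is described by binary comparisons, so such an extension would need another idea.
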